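# EXACT COMPUTATION OF THE LEAST-SQUARES PARTITION IN RANDOM-DESIGN MIXED REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Least squares is the standard criterion for dividing a sample between two regressions, and minimizing it is NP-hard. Under Gaussian design, fast iterations are known to match the risk of the minimizer. This identifies their output with the minimizer only when both equal the true partition, which requires $nr\to0$ for noise-to-signal ratio $r$. We ask what it costs to compute the minimizer when it mislabels many observations. For dimension $p\lesssim n$ and $r$ below a constant, we compute it exactly, with high probability, in polynomial time multiplied by $\exp(O(pr^2))$. The problem is therefore tractable up to $r\asymp\sqrt{\log n/p}$. Hard least squares alone returns the minimizer when $pr\to0$, and a leverage-corrected iteration does so when $pr^2\to0$. Both scales are sharp for the local landscape: on an event of overwhelming probability, the expected numbers of fixed points of the two iterations are $\exp(\Theta(pr))$ and $\exp(\Theta(pr^2))$.

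## 1 INTRODUCTION

Clusterwise regression divides a sample into groups so as to minimize the total residual sum of squares (Späth, 1979). The minimization is NP-hard even for two groups (Yi et al., 2014; Lauer, 2016), so it is usually replaced by a local iteration. Statistical theory then compares the output of the iteration with the truth. It says little about whether the iteration has solved the problem that was posed.

We study this question in the model of Anonymous (2027),

$$y_i=\mathbf x_i^\top\boldsymbol\beta^*_{z_i^*}+\epsilon_i,\qquad \mathbf x_i\overset{\rm iid}\sim N_p(\mathbf 0,\boldsymbol\Sigma),\qquad \epsilon_i\overset{\rm iid}\sim N(0,\sigma^2),\qquad i\in[n].$$

Design and noise are independent, $\boldsymbol\Sigma\succ0$, and the fixed vector $\mathbf z^*\in\{\pm1\}^n$ takes each value at least $c_0n$ times. Put $\Lambda:=\|\boldsymbol\Sigma^{1/2}(\boldsymbol\beta_+^*-\boldsymbol\beta_-^*)\|$ and $r:=\sigma/\Lambda$. The *profile estimator* $\widehat{\mathbf z}$ minimizes

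$$\mathrm{RSS}(\mathbf z):=\sum_{b\in\{+,-\}}\min_{\boldsymbol\beta}\sum_{i:z_i=b}(y_i-\mathbf x_i^\top\boldsymbol\beta)^2.$$

We identify $\mathbf z$ with $-\mathbf z$.

Anonymous (2027) shows that $\widehat{\mathbf z}$ attains the minimax mis-clustering rate $r$, and that all labels can be recovered precisely when $nr\to0$. Because $\widehat{\mathbf z}$ appears to need an exponential search, that paper constructs a second estimator with the same guarantees, using spectral initialization and hard least squares. Are the two estimators the same partition? When they are not, how much search is needed?

Once $nr\to\infty$, bounds on the distance to $\mathbf z^*$ cannot answer these questions. An algorithm must reproduce every mistake of $\widehat{\mathbf z}$. What matters is the set of observations that are nearly tied between the two *fitted* regressions, and these depend on the whole sample through a discontinuous optimization.

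A heuristic suggests the answer. About $nr\omega$ observations lie within $\omega\sigma$ of a tie. Changing one label moves that observation's own residuals by about $\sigma p/n$, which leaves $pr$ labels undecided. This effect can be removed by a leverage correction. Changing $k$ other labels moves a residual by about $\sigma\sqrt{kp}/n$, and solving $k=nr\sqrt{kp}/n$ gives $k=pr^2$. We prove that these two scales govern the problem, with no logarithmic factors.

### 1.1 Main results

Throughout, $1\le p\le\kappa n$ and $0<r\le r_0$. The small constants $\kappa,r_0,c_*,c$ and the large constants $C$ depend only on $c_0$. Algorithm 2.1 has three stages: the procedure of Anonymous (2027), a leverage-corrected iteration, and a search with budget $M$. Denote their outputs by $\mathbf z^{\rm I},\mathbf z^{\rm II},\mathbf z^{\rm III}$.

**Theorem 1.1** (Exact computation). *Run each of the first two stages for $K\ge C\log(n/r)$ iterations. Then*

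$$\mathbb P(\mathbf z^{\rm I}\ne\widehat{\mathbf z})\le Cpr+Ce^{-cn},\qquad \mathbb P(\mathbf z^{\rm II}\ne\widehat{\mathbf z})\le Cpr^2+Ce^{-cn}.$$

*For every $t\ge1$ and $M\ge C(pr^2+t)$,*

$$\mathbb P(\mathbf z^{\rm III}\ne\widehat{\mathbf z})\le e^{-t}+Ce^{-cn}.$$

*The algorithm uses $O\big((K+e^{2M})np^2+n\log n\big)$ arithmetic operations.*

Thus $\widehat{\mathbf z}$ is computable in time polynomial in $n$ and $\log(1/r)$ whenever $pr^2=O(\log n)$. This covers constant $r\le r_0$ when $p=O(\log n)$. When $p\asymp n$, it extends the range $r=o(1/n)$ to $r\asymp\sqrt{\log n/n}$, where the minimax number of mislabeled observations is of order $\sqrt{n\log n}$.

To describe the landscape, define the *basin*

$$\mathcal B:=\{\mathbf z:\mathrm{RSS}(\mathbf z)\le c_*^2n\Lambda^2\}.$$

Descent methods never leave $\mathcal B$, and with high probability the first stage enters it after a bounded number of steps. Let $N_{\rm h}$ count the fixed points of hard least squares in $\mathcal B$. Let $N_{\rm s}$ count the partitions in $\mathcal B$ that no single reassignment improves, which are the possible outputs of Späth's exchange algorithm. Set

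$$\lambda_{\rm h}:=pr,\qquad\lambda_{\rm s}:=pr^2.$$

**Theorem 1.2** (Number of fixed points). *Let $p\ge2$. There is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le Ce^{-cn}$ such that, for both $(N,\lambda)=(N_{\rm h},\lambda_{\rm h})$ and $(N,\lambda)=(N_{\rm s},\lambda_{\rm s})$,*

$$e^{c\lambda}\le\mathbb E[N\mid\mathcal E]\le e^{C\lambda},\qquad c\lambda e^{-C\lambda}\le\mathbb P(N\ge2\mid\mathcal E)\le C\lambda.$$

For hard least squares, the abundance of fixed points also holds with high probability.

**Theorem 1.3** (Typical hard fixed points). *Let $p\ge2$, $p^3r^4\le cn^2$, and $\mu:=\min\{pr,(nr)^{2/3}\}$. Then*

$$\mathbb P(N_{\rm h}\ge e^{c\mu})\ge1-Ce^{-c\mu}.$$

For example, let $n\to\infty$ with $2\le p\le n^{2/3}$. Hard least squares reaches $\widehat{\mathbf z}$ from every start in $\mathcal B$ with probability tending to one if and only if $pr\to0$. Moreover, $\log N_{\rm h}\asymp pr$ in probability when $pr\to\infty$. For any $p\le\kappa n$, the range $1/p\ll r\ll1/\sqrt p$ separates the two methods: there $N_{\rm h}\to\infty$ in probability, while $\mathbb P(N_{\rm s}=1)\to1$.

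### 1.2 Related literature

**Mixed regression.** Lauer (2016) solves the two-group problem exactly by enumerating $O(n^{4p})$ partitions. Under Gaussian design, alternating minimization recovers noiseless components exactly (Yi et al., 2014; Ghosh & Ramchandran, 2020), and its noisy estimation error has been tracked sharply (Chandrasekher et al., 2023). The closest work is Anonymous (2027), whose bounds give $\mathbb P(\mathbf z^{\rm I}\ne\widehat{\mathbf z})\lesssim nr+e^{-cn}$. For larger $r$, they justify searching a Hamming ball of radius $O(nr)$. We use that paper's initialization, and our weighted distance is modeled on its margin-weighted loss and on Gao & Zhang (2022).

**Lloyd and Hartigan fixed points.** For $k$-means, every fixed point of Hartigan's exchange method is a fixed point of Lloyd's method, and the converse can fail (Telgarsky & Vattani, 2010). Lederman et al. (2026) show that an observation's influence on its own centroid can freeze Lloyd's method at almost every partition, in a regime where Hartigan's method recovers the true labels. The same self-influence produces our scale $pr$. We are concerned with a regime in which the true labels cannot be recovered and the exchange method has spurious fixed points of its own.

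**Exact optimization of random instances.** Beier & Vöcking (2006) use anti-concentration of optimality gaps to solve binary problems with independent random linear costs. Our objective is not linear in the labels. Zhong & Boumal (2018) use a leave-one-out argument to compute a continuous maximum likelihood estimator that differs from the truth. Searching over the least reliable labels goes back to Chase (1972), and we take the ordering by rank sums from Duffy et al. (2022). Our lower bound for $N_{\rm s}$ uses an idea from disordered systems: a ground state cannot contain many weakly held variables (Efros & Shklovskii, 1975).

Section 2 gives the algorithm, Section 3 explains its analysis, and Section 4 treats the lower bounds. The appendices contain the proofs.

## 2 EXACT ALGORITHM

Let $\mathbf X$ be the design matrix and $\mathbf X_V$ its restriction to rows in $V$. For a labeling $\mathbf z$, let $\widehat{\boldsymbol\beta}_b(\mathbf z)$ be the least-squares fit in group $b$. Define

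$$\mathbf G_b(\mathbf z):=\sum_{i:z_i=b}\mathbf x_i\mathbf x_i^\top,\qquad \mathbf P_b(\mathbf z):=\mathbf X\mathbf G_b(\mathbf z)^{-1}\mathbf X^\top,\qquad h_{ib}:=(\mathbf P_b)_{ii}.$$

The ordinary and corrected residuals are

$$e_{ib}:=y_i-\mathbf x_i^\top\widehat{\boldsymbol\beta}_b,\qquad \rho_{ib}:=\begin{cases}e_{ib}/\sqrt{1-h_{ib}},&z_i=b,\\ e_{ib}/\sqrt{1+h_{ib}},&z_i\ne b.\end{cases}$$

**Algorithm 2.1** (Profile least squares).

(i) **Hard least squares.** Start from the spectral partition of Anonymous (2027, Algorithm 3.1). Apply $K$ times the simultaneous update $z_i\leftarrow\arg\min_b|e_{ib}(\mathbf z)|$, obtaining $\mathbf z^{\rm I}$.

(ii) **Corrected iteration.** Apply $K$ times the simultaneous update $z_i\leftarrow\arg\min_b|\rho_{ib}(\mathbf z)|$, obtaining $\mathbf z^{\rm II}$.

(iii) **Ranked search.** At $\mathbf z^{\rm II}$, give the observations ranks $1,\dots,n$ in increasing order of $\big||\rho_{i-}|-|\rho_{i+}|\big|$. For each set of observations whose ranks sum to at most $M^2$, flip its labels. Return the resulting partition with the smallest RSS.

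*Remark 2.2.* At most $e^{2M}$ sets are examined, by Fact A.1. Each update or RSS evaluation costs $O(np^2)$ operations, which gives the complexity in Theorem 1.1.

## 3 LOCAL CONTRACTION TOWARD THE PROFILE ESTIMATOR

Normalize $\sigma=1$. We analyze the two iterations together, as *modes* h and s:

| mode | $f_{ib}$ | $\mathbf J_b$ | $n\psi(t)$ | $\lambda$ | $k_0$ |
|---|---|---|---|---|---|
| h | $e_{ib}$ | $\mathbf P_b$ | $p+p\sqrt{t/(1+pr)}+t$ | $pr$ | $0$ |
| s | $\rho_{ib}$ | $\mathbf P_b-\operatorname{diag}\mathbf P_b$ | $\sqrt{pt}+t$ | $pr^2$ | $1$ |

The *gap* of observation $i$ is $d_i:=|f_{i-}|-|f_{i+}|$. A partition is a *fixed point* if $z_id_i(\mathbf z)\ge0$ for all $i$. For $V\subset[n]$, write

$$\mathbf d_V:=(d_i)_{i\in V},\qquad \mathbf f_V:=(f_{ib})_{i\in V,\,b=\pm},\qquad \chi_V:=\max_b\|\mathbf J_{b,VV}\|_{\rm op}.$$

With $\varphi(t):=\sqrt t\,\psi(t)$ and a large constant $A$, set

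$$\Gamma(V;\mathbf z):=\chi_V(\mathbf z)\|\mathbf f_V(\mathbf z)\|+A\varphi(|V|).$$

Up to a constant, $\Gamma$ bounds the change in $\mathbf d_V$ caused by any relabeling of $V$. In this section and in Appendices B and C, quantities without an argument are evaluated at $\widehat{\mathbf z}$ unless stated otherwise.

Fix a small constant $\delta$. Call $V$ *fragile* if

$$|V|\le2\delta n\qquad\text{and}\qquad\|\mathbf d_V\|\le9\Gamma(V).$$

The empty set is fragile, with $\Gamma(\emptyset)=0$. Let $\Gamma_*$ be the maximum of $\Gamma$ over fragile sets, and define $L\ge0$ by $A\varphi(L)=\Gamma_*$. Every fragile set has at most $L$ elements, and

$$\Gamma(V)\le\max\{\|\mathbf d_V\|/9,\ \Gamma_*\}\qquad\text{whenever }|V|\le2\delta n.\tag{1}$$

The event $\mathcal E$ below is defined in Appendix A.

**Proposition 3.1** (Size of the fragile sets). *For every fixed $a\ge1$, there is $A\ge1$ such that, for sufficiently small $r_0$,*

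$$\mathbb E\big[e^{aL}\,\mathbf I(L>k_0)\,\mathbf I(\mathcal E)\big]\le C\lambda e^{C\lambda}.$$

*Remark 3.2.* To obtain independence, we delete a fragile set and minimize the RSS again. In general, this could set off a long cascade of label changes. For the fragile set that maximizes $\Gamma$, a large cascade would produce a fragile set with larger $\Gamma$. The deleted observations are therefore still nearly tied under a fit that is independent of them. See Appendix B.

Orient each partition to be closest to $\mathbf z^*$, and define

$$D(\mathbf z):=\{i:z_i\ne\widehat z_i\},\qquad\operatorname{dist}(\mathbf z):=\|\mathbf d_{D(\mathbf z)}\|.$$

**Theorem 3.3** (Gap-weighted contraction). *There is a deterministic $R_0\asymp\sqrt n/r$ such that the following holds on $\mathcal E$. Every $\mathbf z\in\mathcal B$ has $\operatorname{dist}(\mathbf z)<R_0$. If $\operatorname{dist}(\mathbf z)<R_0$, then the update $\mathbf z'$ of $\mathbf z$ satisfies, however ties are broken,*

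$$\operatorname{dist}(\mathbf z')\le\max\{\tfrac12\operatorname{dist}(\mathbf z),\ 3A\varphi(L)\}<R_0.$$

**Corollary 3.4** (Ranks of the remaining disagreements). *On $\mathcal E$, let $\ell\ge\max(L,1+\lambda)$. Suppose $\operatorname{dist}(\mathbf z)$ and $\operatorname{dist}(\mathbf z')$ are less than $R_0$ and at most $3A\varphi(\ell)$. Rank the observations by $|d_i(\mathbf z')|$. Then the ranks in $D(\mathbf z)$ sum to at most $(8\ell/\delta)^2$.*

Appendix C proves these statements, Theorem 1.1, and the upper bounds in Theorem 1.2.

## 4 SPURIOUS FIXED POINTS

For a deterministic partition $\mathbf z$, let

$$F_{\mathbf z}:=\mathcal E\cap\{\mathbf z\text{ is a fixed point},\ \mathrm{RSS}(\mathbf z)\le2n\}.$$

**Proposition 4.1** (A fixed point is rarely optimal). *Let $p\ge2$. There is a deterministic family $\mathcal Z$ with $\mathbb P(\widehat{\mathbf z}\notin\mathcal Z)\le Ce^{-cn}$ such that, in either mode,*

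$$\mathbb P(\widehat{\mathbf z}=\mathbf z,\ \mathcal E)\le e^{-c\lambda}\,\mathbb P(F_{\mathbf z})\qquad\text{for all }\mathbf z\in\mathcal Z.$$

*Remark 4.2.* Take two observations with the same true label and the same assigned label. Rotating their two data rows into one another preserves the law of the sample and both fitted regressions. The rotation angles of disjoint pairs therefore remain independent after conditioning on $F_{\mathbf z}$. We use this independence to construct an improving move. See Appendix D.

## 5 DISCUSSION

Three noise scales appear in this model. The truth is recoverable when $r\ll1/n$. Hard least squares finds the least-squares partition when $r\ll1/p$. Single exchanges find it when $r\ll1/\sqrt p$, and beyond that scale a search of size $\exp(O(pr^2))$ suffices.

The lower bounds describe the landscape and do not establish computational hardness. They show that the search exponent matches the expected number of local minima, but a different method might avoid visiting them. They also concern all starts in the basin, so they do not show that the particular spectral start fails when $pr\to\infty$. For large $pr^2$, the exponential lower bound on $N_{\rm s}$ is proved in expectation only. Whether it holds with high probability, and whether optimality can be certified efficiently, remain open.

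---

Appendix A collects the design bounds and least-squares identities. Appendix B bounds the fragile sets, Appendix C completes the upper bounds, and Appendix D proves the lower bounds.

## A NOTATION AND AUXILIARY RESULTS

Whitening the design, rescaling $\mathbf y$, and subtracting $\mathbf X\boldsymbol\beta_+^*$ change none of the partitions considered. We may therefore assume

$$\boldsymbol\Sigma=\mathbf I,\qquad\sigma=1,\qquad\boldsymbol\beta_+^*=\mathbf 0,\qquad\boldsymbol\beta_-^*=-\mathbf v/r,\qquad\|\mathbf v\|=1.$$

Set $\varepsilon_0:=1/200$. We choose $\delta\le c_0/2$ first, then $c_*$, then $A$, and finally $\kappa$ and $r_0$. Since $n\ge1/\kappa$, the sample size exceeds any constant needed below.

A *partial labeling* may also take the value $0$, meaning that the observation belongs to neither group. The definitions in Sections 2 and 3 apply to it unchanged.

### A.1 Elementary facts

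**Fact A.1.** *For $M>0$, at most $e^{2M}$ sets of positive integers have sum at most $M^2$. For $u>0$ and $j\in\{1,2\}$,*

$$\sum_{k\ge1}(u/k)^k\le ue^u,\qquad\sum_{k\ge j}(u/k)^{k/2}\le Cu^{j/2}e^u.$$

*Proof.* The number of sets is at most $e^{sM^2}\prod_{i\ge1}(1+e^{-si})\le e^{sM^2+1/s}$. Take $s=1/M$. The first series is at most $e^u-1$. The second bound is immediate for $u\le1$. For $u>1$, use $(u/k)^{k/2}=2^{-k}(4u/k)^{k/2}\le2^{-k}e^{2u/e}$. □

**Fact A.2.** *Suppose the Gram matrices are invertible and all $h_{ib}<1$. Then $\rho_{ib}^2$ is the RSS of group $b$ with observation $i$ minus its RSS without it. In particular, it does not depend on $z_i$, and moving $i$ from $b$ to $-b$ changes the total RSS by $\rho_{i,-b}^2-\rho_{ib}^2$.*

This is the standard deletion formula (Cook & Weisberg, 1982). It identifies the fixed points of mode s with the partitions that no single reassignment improves. These are also fixed in mode h, since $z_i=b$ then gives $|e_{ib}|\le|\rho_{ib}|\le|\rho_{i,-b}|\le|e_{i,-b}|$.

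**Fact A.3** (Relabeling a set). *Let partial labelings $\mathbf z,\mathbf z'$ agree outside $V$, and suppose $\max_b\|\mathbf P_{b,VV}(\mathbf z)\|_{\rm op}\le\varepsilon_0$. With unprimed quantities evaluated at $\mathbf z$ and primed ones at $\mathbf z'$, we have $\chi_V\le\varepsilon_0$ and*

$$\|\mathbf f_V'-\mathbf f_V\|\le2\chi_V\|\mathbf f_V\|,\qquad\|\mathbf d_V'-\mathbf d_V\|\le3\chi_V\|\mathbf f_V\|,\qquad\|\mathbf J'_{b,VV}-\mathbf J_{b,VV}\|_{\rm op}\le\chi_V/4.$$

*Proof.* Fix $b$ and restrict all vectors and matrices to $V$. Both $\mathbf P$ and $\operatorname{diag}\mathbf P$ lie between $0$ and $\varepsilon_0\mathbf I$, so $\chi_V\le\varepsilon_0$. Let $\boldsymbol\Delta$ be diagonal with entries $\mathbf I(z_i'=b)-\mathbf I(z_i=b)$. Then $\mathbf G'=\mathbf G+\mathbf X_V^\top\boldsymbol\Delta\mathbf X_V$, and the normal equations give $\mathbf G(\widehat{\boldsymbol\beta}'-\widehat{\boldsymbol\beta})=\mathbf X_V^\top\boldsymbol\Delta\mathbf e'$. Hence

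$$\mathbf e'=(\mathbf I+\mathbf P\boldsymbol\Delta)^{-1}\mathbf e,\qquad\mathbf P'=(\mathbf I+\mathbf P\boldsymbol\Delta)^{-1}\mathbf P.$$

The first and third bounds follow in mode h.

In mode s, define $\mathbf e'',\mathbf P''$ by the same formulas with $\operatorname{diag}\mathbf P$ in place of $\mathbf P$. Checking the cases $\Delta_{ii}\in\{0,\pm1\}$ shows that the corrected residuals formed from $(\mathbf e'',\mathbf P'',\mathbf z')$ equal $\boldsymbol\rho$. The resolvent identity and the Neumann series give

$$\|\mathbf e'-\mathbf e''\|\le\frac{\chi_V\|\mathbf e\|}{(1-\varepsilon_0)^2},\qquad\|\mathbf P'-\mathbf P''-\mathbf J\|_{\rm op}\le\sum_{j\ge1}(j+1)\varepsilon_0^j\chi_V\le3\varepsilon_0\chi_V.$$

The diagonals of $\mathbf P'$ and $\mathbf P''$ thus differ by at most $3\varepsilon_0\chi_V$, which gives $\|\boldsymbol\rho'-\boldsymbol\rho\|\le2\chi_V\|\boldsymbol\rho\|$. Taking off-diagonal parts gives $\|\mathbf J'-\mathbf J\|_{\rm op}\le6\varepsilon_0\chi_V$.

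In both modes, the second bound follows from $\|\mathbf d'_V-\mathbf d_V\|\le\sqrt2\|\mathbf f'_V-\mathbf f_V\|$. □

We also use the following consequence of the triangle inequality, valid for any choice of signs $b_i$:

$$\|\mathbf f_V\|\le\sqrt2\,\|(f_{ib_i})_{i\in V}\|+\|\mathbf d_V\|.\tag{2}$$

### A.2 The design event

Fix $m:=\lfloor\delta n/8\rfloor$ disjoint pairs of observations with true label $+$, and let $B$ be their union. The rows $(\mathbf x_i,y_i)$, $i\in B$, are standard Gaussian. Write the two rows of each pair as

$$\cos\alpha\,(\bar{\mathbf x},\bar y)+\sin\alpha\,(\mathbf x',y'),\qquad-\sin\alpha\,(\bar{\mathbf x},\bar y)+\cos\alpha\,(\mathbf x',y'),\tag{3}$$

where $\mathbf v^\top\bar{\mathbf x}=0$ and $\mathbf v^\top\mathbf x'>0$. By rotational invariance, $\alpha$ is uniform, $(\mathbf v^\top\mathbf x')^2$ is chi-square with two degrees of freedom, and the remaining coordinates are standard Gaussian. All of these variables are independent.

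Call a pair *suitable* for $(\boldsymbol\gamma,\mathbf a,\mathbf a')$ if

$$1\le\mathbf v^\top\mathbf x'\le2,\qquad|y'|\le1,\qquad\|\bar{\mathbf x}\|^2\ge c_3p,$$
$$1\le\bar y-\bar{\mathbf x}^\top\boldsymbol\gamma\le2,\qquad\bar{\mathbf x}^\top\mathbf a\ge\|\mathbf a\|,\qquad\bar{\mathbf x}^\top\mathbf a'\ge\|\mathbf a'\|.$$

Let $\mathcal E$ be the event that the following hold *for every value of the $m$ angles*.

- (E1) $\|\mathbf X\|_{\rm op}^2\le4n$, $\|\mathbf X_B\|_{\rm op}^2\le4m$, and $\|\boldsymbol\epsilon\|^2\le2n$.
- (E2) $\mathbf X_V^\top\mathbf X_V\succeq c_1n\mathbf I$ whenever $|V|\ge c_0n/4$.
- (E3) $\|\mathbf X_V\|_{\rm op}^2\le\varepsilon_0c_1n$ whenever $|V|\le2\delta n$.
- (E4) $\|\mathbf X_V\mathbf v\|^2\ge c_2n$ whenever $|V|\ge\delta n/2$.
- (E5) If $p\ge2$, at least $c_4m$ pairs are suitable for each triple with $\|\boldsymbol\gamma\|\le4/\sqrt{c_1}$, $\mathbf a,\mathbf a'\perp\mathbf v$, and $\mathbf a^\top\mathbf a'\ge0$.

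**Lemma A.4.** *The constants can be chosen so that $\mathbb P(\mathcal E^c)\le Ce^{-cn}$.*

*Proof.* The quantities in (E1) do not depend on the angles, and the bounds are standard (Vershynin, 2018).

We use two uniform Gaussian bounds (Anonymous, 2027, Lemmas A.2 and A.3). For fixed $\tau>0$ and sufficiently small $p/n$, with probability $1-Ce^{-cn}$,

$$\mathbf X_V^\top\mathbf X_V\succeq c(\tau)n\mathbf I\qquad\text{for all }|V|\ge\tau n.\tag{4}$$

Also, with probability $1-Ce^{-t}$, every nonempty $V$ satisfies $\|\mathbf X_V\|_{\rm op}^2\le C(p+t+|V|\log(en/|V|))$.

Applying (4) to $V\setminus B$ with $\tau=c_0/8$ gives (E2), with $c_1$ independent of $\delta$. Applying the second bound to $V\cup B$ gives (E3) for small $\delta$, $\kappa$, and $t/n$. Applying (4) to $V\setminus B$ with $\tau=\delta/4$ gives (E4). None of these Gram matrices depends on the angles.

For (E5), Slepian's inequality shows that the last two suitability conditions hold together with probability at least $\Phi(-1)^2$. For small $c_3$ and large $C$, the events $\|\bar{\mathbf x}\|^2<c_3p$ and $|\bar{\mathbf x}^\top\boldsymbol\gamma|>C$ remove at most half of this probability, uniformly in $p\ge2$. The variables $\bar y,y',\mathbf v^\top\mathbf x'$ are independent of $\bar{\mathbf x}$, so a pair is suitable with probability at least some constant $2c_4$. The suitability sets are intersections of a fixed set with four halfspaces, and hence have VC dimension $O(p)$. The VC inequality gives (E5). □

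**Lemma A.5** (Localization). *On $\mathcal E$, let $\mathbf z$ be a partial labeling with at most $\delta n$ zeros and $\mathrm{RSS}(\mathbf z)\le s^2n$, where $\sqrt2\le s\le c_*/r$. After a global sign change, the set $D:=\{i:z_i=-z_i^*\}$ and the fits satisfy*

$$\|\widehat{\boldsymbol\beta}_b(\mathbf z)-\boldsymbol\beta_b^*\|\le2s/\sqrt{c_1},\qquad\|\mathbf X_D\mathbf v\|\le Csr\sqrt n,\qquad|D|<\delta n/2.$$

*Moreover, $\mathbf G_b(\mathbf z)\succeq c_1n\mathbf I$, and $\|\mathbf P_{b,VV}(\mathbf z)\|_{\rm op}\le\varepsilon_0$ whenever $|V|\le2\delta n$.*

*Proof.* At least $c_0n/4$ members of true group $b$ share a nonzero label $\pi(b)$. On these rows, $\mathbf X(\widehat{\boldsymbol\beta}_{\pi(b)}-\boldsymbol\beta_b^*)$ has norm at most $\|\boldsymbol\epsilon\|+s\sqrt n\le2s\sqrt n$. By (E2), $\|\widehat{\boldsymbol\beta}_{\pi(b)}-\boldsymbol\beta_b^*\|\le2s/\sqrt{c_1}$. The true vectors are $1/r$ apart, so $\pi(+)\ne\pi(-)$ for small $c_*$. Take $\pi$ to be the identity.

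For $i\in D$,

$$|\mathbf x_i^\top\mathbf v|/r\le|\epsilon_i|+|e_{iz_i}|+|\mathbf x_i^\top(\widehat{\boldsymbol\beta}_{z_i}-\boldsymbol\beta^*_{z_i})|.$$

With (E1), this gives the second bound. Then (E4) gives the third for small $c_*$. The last assertions follow from (E2) and (E3). □

The lemma applies to $\widehat{\mathbf z}$ with $s=\sqrt2$. On $\mathcal E$, it therefore agrees with the balance-constrained profile estimator of Anonymous (2027). It is also almost surely unique there. Indeed, distinct partitions with both groups larger than $p$ almost surely have distinct residual projectors, and $\mathbf y$ has a density given $\mathbf X$.

## B SIZE OF THE FRAGILE SETS

**Proof idea.** We first exclude fragile sets of linear size. We then transfer the maximizing fragile set to a fit computed without it, and bound the probability of the resulting event by a volume calculation.

### B.1 Deleting the maximizing set

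**Lemma B.1.** *Set $R_0:=\sqrt{c_2n}/(4r)$. On $\mathcal E$, we have $\|\mathbf d_V\|\ge R_0$ whenever $|V|\ge\delta n/2$, and $9\Gamma_*<R_0$. In particular, fragile sets have fewer than $\delta n/2$ elements.*

*Proof.* Since $\mathrm{RSS}(\widehat{\mathbf z})\le2n$, inequality (2) with $b_i=\widehat z_i$ gives $\|\mathbf f_V\|\le3\sqrt n+\|\mathbf d_V\|$ for every $V$. If $|V|\ge\delta n/2$, then (E1), (E4), and Lemma A.5 give

$$2\|\mathbf f_V\|\ge\|\mathbf X_V(\widehat{\boldsymbol\beta}_+-\widehat{\boldsymbol\beta}_-)\|\ge\sqrt{c_2n}/r-C\sqrt n.$$

This proves the first claim for small $r_0$. In both modes, $\varphi(n)\le3\sqrt{n/r}$. A fragile $V$ therefore satisfies

$$\Gamma(V)\le\varepsilon_0\big(3\sqrt n+9\Gamma(V)\big)+3A\sqrt{n/r}.$$

Thus $\Gamma_*\le4A\sqrt{n/r}<R_0/9$ for small $r_0$. □

For $U\subset[n]$, let $\mathbf z^U$ minimize the RSS among partial labelings with zero set $U$, oriented toward $\mathbf z^*$. It depends only on observations outside $U$.

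**Lemma B.2.** *On $\mathcal E$, let $U$ be fragile with $\Gamma(U)=\Gamma_*$. Then*

$$\Gamma_*\le3\Gamma(U;\mathbf z^U),\qquad\|\mathbf d_U(\mathbf z^U)\|\le45\,\Gamma(U;\mathbf z^U).$$

*Proof.* Let $T:=\{i\notin U:z_i^U\ne\widehat z_i\}$ and $V:=U\cup T$. Since $\mathrm{RSS}(\mathbf z^U)\le2n$, Lemmas A.5 and B.1 give $|V|\le2\delta n$.

For $i\in T$, optimality of both labelings implies that $d_i$ and $d_i(\mathbf z^U)$ have weakly opposite signs. Fact A.3 then gives

$$\|\mathbf d_T\|\le\|\mathbf d_V(\mathbf z^U)-\mathbf d_V\|\le3\Gamma(V).$$

Suppose $\Gamma(V)>2\Gamma_*$. Then $\|\mathbf d_V\|\le9\Gamma_*+3\Gamma(V)<9\Gamma(V)$, so $V$ is fragile. This contradicts the definition of $\Gamma_*$. Hence $\Gamma(V)\le2\Gamma_*$.

Using Fact A.3 again, together with $\chi_U(\mathbf z^U)\le\varepsilon_0$,

$$\chi_U\|\mathbf f_U\|\le\chi_U(\mathbf z^U)\|\mathbf f_U\|+\tfrac14\Gamma(V)\le\chi_U(\mathbf z^U)\|\mathbf f_U(\mathbf z^U)\|+\big(2\varepsilon_0+\tfrac14\big)\Gamma(V).$$

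It follows that $\Gamma_*\le\Gamma(U;\mathbf z^U)+0.52\,\Gamma_*$, which proves the first bound. The second follows from $\|\mathbf d_U(\mathbf z^U)\|\le9\Gamma_*+3\Gamma(V)\le15\Gamma_*$. □

### B.2 Proof of Proposition 3.1

Fix a deterministic $U$ with $1\le k:=|U|<\delta n/2$. Let $\mathcal W_U$ be the event that $\mathcal E$ holds and $U$ is a fragile set maximizing $\Gamma$. We show that

$$\mathbb E\big[e^{aL}\mathbf I(\mathcal W_U)\big]\le\big(C_A\,r\psi(k)\big)^k.\tag{5}$$

In this proof, fitted quantities are evaluated at $\mathbf z^U$. Only constants written $C_A$ may depend on $A$ or $a$.

**Step 1. A size variable.** Condition on the observations outside $U$. By Lemma A.5, we may assume $\mathbf G_b\succeq c_1n\mathbf I$ and $\|\widehat{\boldsymbol\beta}_b-\boldsymbol\beta_b^*\|\le C$. Write

$$\widehat{\boldsymbol\beta}_+-\widehat{\boldsymbol\beta}_-=\widehat\Lambda\mathbf q,\qquad\|\mathbf q\|=1,\qquad\widehat\Lambda\ge1/(2r).$$

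Decompose $\mathbf X_U=\mathbf g\mathbf q^\top+\mathbf W$ with $\mathbf W\mathbf q=\mathbf 0$. The Gaussian arrays $\mathbf g$, $\mathbf W$, and $\boldsymbol\epsilon_U$ are independent.

Set $\tau_b:=\operatorname{tr}\big((\mathbf I-\mathbf q\mathbf q^\top)\mathbf G_b^{-1}\big)\le Cp/n$. Let $Q_0$ be the smallest number at least $k$ such that, for both $b$,

$$\|\mathbf W(\widehat{\boldsymbol\beta}_b-\boldsymbol\beta_b^*)\|^2\le Q_0,\qquad n^2\|\mathbf W\mathbf G_b^{-1}\mathbf q\|^2\le Q_0,\qquad\|\mathbf W\mathbf G_b^{-1}\mathbf W^\top-\tau_b\mathbf I\|_{\rm op}\le\psi_{\rm s}(Q_0).$$

Chi-square tails control the first two quantities. The Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1), applied on a $1/4$-net of the unit sphere of $\mathbb R^k$, controls the third. Together they give $\mathbb P(Q_0>t)\le C^ke^{-c't}$ for some $c'\in(0,1]$. Set

$$Q_1:=\|\mathbf g\|^2+\|\boldsymbol\epsilon_U\|^2,\qquad Q:=Q_0+Q_1,\qquad\eta:=c'/8.$$

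Expanding $\mathbf X_U\mathbf G_b^{-1}\mathbf X_U^\top$ gives

$$\|\mathbf P_{b,UU}-\tau_b\mathbf I\|_{\rm op}\le C\psi_{\rm s}(Q).\tag{6}$$

Since $\psi_{\rm s}\le2\psi_{\rm h}$, we have $\chi_U\le C\psi(Q)$ in both modes. The true-group residuals $\mathbf o:=(e_{iz_i^*})_{i\in U}$ satisfy $\|\mathbf o\|\le C\sqrt Q$.

**Step 2. Consequences of $\mathcal W_U$.** On this event, $\chi_U\le\varepsilon_0$. Lemma B.2 and (2) give

$$\|\mathbf f_U\|\le C\sqrt Q+45\varepsilon_0\|\mathbf f_U\|+45A\varphi(k).$$

Therefore

$$\|\mathbf f_U\|\le C\sqrt Q+60A\varphi(k),\qquad\Gamma(U;\mathbf z^U)\le C\varphi(Q)+1.3A\varphi(k).\tag{7}$$

By Lemma B.2, $\varphi(L)\le(C/A)\varphi(Q)+4\varphi(k)$. For $u\ge1$,

$$u^{1/2}\varphi(t)\le\varphi(ut)\le u^{3/2}\varphi(t).$$

For $A\ge2C$, it follows that $L\le\max\{64k,(2C/A)^{2/3}Q\}$. Choose $A$ so large that $aL\le64ak+\eta Q$.

Lemma B.2 and (7) also give $\|\mathbf d_U\|\le C_A\varphi(Q)$. In mode s, we have $f_{ib}=e_{ib}/\sqrt{1+h_{ib}}$ on $U$, and $\|\mathbf f_U\|\le C_A\sqrt Q$ because $\psi_{\rm s}(k)\le2$. By (6), replacing $h_{ib}$ with $\tau_b$ changes $\mathbf d_U$ by at most $C_A\varphi(Q)$. In either mode, then, the vector $\mathbf o':=(e_{i,-z_i^*})_{i\in U}$ lies within distance $C_A\varphi(Q)$ of one of $2^k$ points determined by $\mathbf o$.

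**Step 3. Volume.** Condition also on $\mathbf W$. Since $e_{i-}-e_{i+}=\widehat\Lambda g_i$, the map $(\mathbf g,\boldsymbol\epsilon_U)\mapsto(\mathbf o,\mathbf o')$ is affine with Jacobian $\widehat\Lambda^k$. The density of $(\mathbf o,\mathbf o')$ is thus at most $r^ke^{-Q_1/2}$.

On the shell $j\le Q_1<j+1$, put $t:=Q_0+j+1\ge k$. By Steps 1 and 2, $\mathcal W_U$ confines $(\mathbf o,\mathbf o')$ to a set of volume at most

$$\Big(C\sqrt{t/k}\Big)^k\Big(C_A\varphi(t)/\sqrt k\Big)^k\le\big(C_A\psi(k)\big)^k(t/k)^{2k}\le\big(C_A\psi(k)\big)^ke^{\eta t}.$$

Summing over shells,

$$\mathbb E\big[e^{aL}\mathbf I(\mathcal W_U)\mid\mathbf W\big]\le\big(C_Ar\psi(k)\big)^k\sum_{j\ge0}e^{-j/2}e^{2\eta(Q_0+j+1)}.$$

Since $2\eta\le1/4$ and $\mathbb Ee^{2\eta Q_0}\le C^k$, this proves (5).

**Step 4. Summation.** If $L>k_0$, a maximizing set has more than $k_0$ elements. In mode s, this is because a singleton has $\chi=0$ and hence $\Gamma=A\varphi(1)$. Summing (5) over $U$ bounds the expectation in the proposition by

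$$\sum_{k>k_0}\Big(\frac{C_Anr\psi(k)}{k}\Big)^k,\qquad\text{where}\quad\frac{nr\psi(k)}k=\begin{cases}\lambda/k+\lambda/\sqrt{k(1+\lambda)}+r,&\text{mode h},\\ \sqrt{\lambda/k}+r,&\text{mode s}.\end{cases}$$

Separate the summands at the cost of a factor $3^k$. Fact A.1 bounds the series involving $\lambda$ by $C_A\lambda e^{C_A\lambda}$. For small $r_0$, the remaining geometric series is at most $C_Ar^{k_0+1}\le C_A\lambda$. □

## C CONTRACTION AND COMPLETION OF THE UPPER BOUNDS

### C.1 Proof of Theorem 3.3

Let $\mathbf z\in\mathcal B$. For $i\in D(\mathbf z)$, stability of $\widehat{\mathbf z}$ gives $|d_i|\le|f_{iz_i}(\widehat{\mathbf z})|\le|e_{iz_i}(\widehat{\mathbf z})|$. By Lemma A.5,

$$\operatorname{dist}(\mathbf z)\le\sqrt{\mathrm{RSS}(\mathbf z)}+2\sqrt n\sum_b\|\widehat{\boldsymbol\beta}_b(\mathbf z)-\widehat{\boldsymbol\beta}_b(\widehat{\mathbf z})\|\le Cc_*\sqrt n/r.$$

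This is less than $R_0$ for small $c_*$.

Now suppose $\operatorname{dist}(\mathbf z)<R_0$, so that $|D(\mathbf z)|<\delta n/2$ by Lemma B.1. For $|V|\le\delta n$, Fact A.3 and (1), applied to $D(\mathbf z)\cup V$, give

$$\|\mathbf d_V(\mathbf z)-\mathbf d_V\|\le\max\big\{\tfrac13(\operatorname{dist}(\mathbf z)+\|\mathbf d_V\|),\ 3\Gamma_*\big\}.\tag{8}$$

If $V\subset D(\mathbf z')$, then $d_i(\mathbf z)$ and $d_i$ have weakly opposite signs on $V$. The left side of (8) is then at least $\|\mathbf d_V\|$, so

$$\|\mathbf d_V\|\le\max\{\tfrac12\operatorname{dist}(\mathbf z),3\Gamma_*\}<R_0.$$

By Lemma B.1, $D(\mathbf z')$ has no subset of size between $\delta n/2$ and $\delta n$. Hence we may take $V=D(\mathbf z')$. □

### C.2 Proof of Corollary 3.4

If $\ell\ge\delta n/2$, the trivial bound $n^2$ suffices. Assume otherwise, and put $R:=A\varphi(\ell)\ge\Gamma_*$. By (8),

$$\|\mathbf d_V(\mathbf z')-\mathbf d_V\|\le\tfrac13\|\mathbf d_V\|+3R\qquad\text{for }|V|\le\delta n.$$

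Taking $V=D(\mathbf z)$ gives $\|\mathbf d_{D(\mathbf z)}(\mathbf z')\|\le7R$.

Let $d_{(j)}$ be the $j$th smallest value of $|d_i(\mathbf z')|$. For $\ell<j\le\delta n$, the set $V$ of the $j$ lowest ranks is not fragile, because $j>L$. Hence

$$\sqrt j\,d_{(j)}\ge\|\mathbf d_V(\mathbf z')\|\ge6A\varphi(j)-3R\ge3A\varphi(j).$$

In both modes, $\psi(j)\ge\frac12\sqrt{j/\ell}\,\psi(\ell)$ for $j\ge\ell\ge1+\lambda$. Using monotonicity of $d_{(j)}$ for $j>\delta n$, we obtain

$$d_{(j)}^2\ge\delta jR^2/\ell^2\qquad\text{for all }\ell<j\le n.$$

The ranks in $D(\mathbf z)$ that exceed $\ell$ therefore sum to at most $49\ell^2/\delta$. The others sum to at most $\ell^2$. □

### C.3 Proof of Theorem 1.1

Fix $A$ from Proposition 3.1 with $a=32/\delta$.

**Entering the basin.** Theorems 4.1 and 5.3 of Anonymous (2027), applied with $t=cn$, give the following. With probability $1-Ce^{-cn}$, the hard iterates $\mathbf z^{(k)}$ from the spectral partition satisfy, up to a global sign,

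$$H_k:=\frac1n\sum_i(\mathbf x_i^\top\mathbf v)^2\,\mathbf I(z_i^{(k+1)}\ne z_i^*)\le2^{-k}H_0+Cr^2\qquad\text{for all }k\ge0.$$

On $\mathcal E$, we have $H_0\le4$. Substituting the true coefficients gives $\mathrm{RSS}(\mathbf z^{(k+1)})\le4n+2nH_k/r^2$. The iterates therefore enter $\mathcal B$ within a bounded number of steps. They remain there because hard updates do not increase the RSS.

**The two iterations.** Note that $\varphi(1)\ge1/n$. By Theorem 3.3, from any start in $\mathcal B$ and in either mode, all iterates after $C\log(n/r)$ steps satisfy

$$\operatorname{dist}(\mathbf z)\le3A\varphi(\max(L,1)).\tag{9}$$

Suppose $L\le k_0$, and let $\mathbf z,\mathbf z'$ be consecutive iterates satisfying (9). The set $V:=D(\mathbf z)\cup D(\mathbf z')$ has $\|\mathbf d_V\|\le6A\varphi(1)$. It is therefore fragile, and $|V|\le k_0$.

If $V$ is empty, then $\mathbf z'=\widehat{\mathbf z}$. Otherwise we are in mode s and $V=\{i\}$. Fact A.2 gives $d_i(\mathbf z)=d_i$, which is nonzero by uniqueness of $\widehat{\mathbf z}$. Again $\mathbf z'=\widehat{\mathbf z}$.

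Proposition 3.1 gives $\mathbb P(L>k_0,\mathcal E)\le\min(1,C\lambda e^{C\lambda})\le C\lambda$. This proves the bounds for $\mathbf z^{\rm I}$ and $\mathbf z^{\rm II}$.

**The search.** Work in mode s and take $\ell=C(\lambda+t)$ with $C$ large. Proposition 3.1 and Markov's inequality give $\mathbb P(L>\ell,\mathcal E)\le e^{-t}$. When $L\le\ell$, apply (9) and Corollary 3.4 with $\mathbf z=\mathbf z'=\mathbf z^{\rm II}$. The set $D(\mathbf z^{\rm II})$ is examined whenever $M\ge8\ell/\delta$, and then the search returns $\widehat{\mathbf z}$. □

### C.4 Upper bounds in Theorem 1.2

A fixed point in $\mathcal B$ is its own iterate under suitable tie-breaking. By Appendix C.3, it satisfies (9), and $N=1$ when $L\le k_0$. Corollary 3.4 with $\mathbf z'=\widehat{\mathbf z}$, together with Fact A.1, gives $N\le\exp(16(L+1+\lambda)/\delta)$ on $\mathcal E$. Proposition 3.1 now yields

$$\mathbb E\big[N^2\,\mathbf I(N\ge2)\,\mathbf I(\mathcal E)\big]\le C\lambda e^{C\lambda}.\tag{10}$$

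Both upper bounds follow. □

## D LOWER BOUNDS

Let $\mathcal Z$ consist of the partitions that differ from $\mathbf z^*$ in at most $c_4m/4$ places. On $\mathcal E$, the error set $D$ of $\widehat{\mathbf z}$ satisfies $\|\mathbf X_D\mathbf v\|\le Cr\sqrt n$. For small $r_0$, (4) therefore gives $\mathbb P(\widehat{\mathbf z}\notin\mathcal Z)\le Ce^{-cn}$.

### D.1 Independent angles at a fixed point

Fix $\mathbf z\in\mathcal Z$. In Appendices D.1 and D.2, quantities without an argument are evaluated at $\mathbf z$. Call a pair in $B$ *free* if $\mathbf z$ labels both of its rows $+$. Condition on everything except the angles of the free pairs.

Rotating a free pair preserves $\sum\mathbf x_i\mathbf x_i^\top$, $\sum\mathbf x_iy_i$, and $\sum y_i^2$ in each group. The fits, the Gram matrices, $\mathrm{RSS}(\mathbf z)$, and the event $\mathcal E$ are therefore determined. So are the gaps of all rows outside the free pairs. The two gaps of a free pair depend only on its own angle. Consequently, **given $F_{\mathbf z}$, the free angles are independent**, and each is uniform on the set where both gaps of its pair are nonnegative.

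Put $\boldsymbol\gamma_b:=\widehat{\boldsymbol\beta}_b-\boldsymbol\beta_b^*$, so that $\|\boldsymbol\gamma_b\|\le4/\sqrt{c_1}$ on $F_{\mathbf z}$. Take $\mathbf a,\mathbf a'$ as in (E5), and a list of at most eight positive semidefinite matrices that includes $\mathbf I$ and $\boldsymbol\gamma_\pm\boldsymbol\gamma_\pm^\top$. Call a pair *usable* if it is free, is suitable for $(\boldsymbol\gamma_+,\mathbf a,\mathbf a')$, and satisfies

$$\bar{\mathbf x}^\top\mathbf H\bar{\mathbf x}+\mathbf x'^\top\mathbf H\mathbf x'\le(128/c_4)\operatorname{tr}\mathbf H\qquad\text{for each listed }\mathbf H.\tag{11}$$

By (E1), the left side sums over all pairs to at most $4m\operatorname{tr}\mathbf H$. Thus (11) excludes at most $c_4m/4$ pairs in total. At most $c_4m/4$ pairs are not free, so at least $c_4m/2$ pairs are usable. Note that (11) also bounds $\mathbf x^\top\mathbf H\mathbf x$ for either row of the pair, at any angle.

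**Lemma D.1.** *Fix a usable pair, a sign $\varsigma$, and $\omega\in(0,1]$. There is a set of angles $|\alpha|\le Cr$, of conditional probability at least $cr\omega$, on which the first row of the pair satisfies*

$$0.9\le e_+\le2.1,\qquad1<\varsigma f_-/f_+<1+\omega,\qquad c_3p/2\le\|\mathbf x\|^2\le Cp.$$

We call this set the $(\varsigma,\omega)$-*window*.

*Proof.* By (3), the residuals of the first row are

$$e_+=\cos\alpha\,(\bar y-\bar{\mathbf x}^\top\boldsymbol\gamma_+)+\sin\alpha\,(y'-\mathbf x'^\top\boldsymbol\gamma_+),$$
$$e_-=\cos\alpha\,(\bar y-\bar{\mathbf x}^\top\boldsymbol\gamma_-)+\sin\alpha\,(y'-\mathbf x'^\top\boldsymbol\gamma_-+\mathbf v^\top\mathbf x'/r).$$

All terms in parentheses are bounded, except $\mathbf v^\top\mathbf x'/r\in[1/r,2/r]$. The leverages are trigonometric polynomials of degree two with values in $[0,\varepsilon_0]$, so their derivatives are bounded.

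On a sufficiently long interval $|\alpha|\le Cr$, the ratio $f_-/f_+$ therefore runs from below $-2$ to above $2$ and is $O(1/r)$-Lipschitz. The preimage of either target interval has length at least $cr\omega$. For small $r_0$, the bounds on $e_+$ and $\|\mathbf x\|$ hold throughout $|\alpha|\le Cr$. There the second row has $|e_+|\le C$ and $|e_-|\ge c/r$. Both gaps are thus positive on the window, and conditioning on their signs can only increase its probability. □

### D.2 Proof of Proposition 4.1

We have $\{\widehat{\mathbf z}=\mathbf z\}\cap\mathcal E\subset F_{\mathbf z}$. It suffices to find, with conditional probability at least $1-e^{-c\lambda}$, a partition with smaller RSS than $\mathbf z$.

**Mode h.** Take $\mathbf a=\mathbf a'=\mathbf 0$ and $\omega:=c_3p/(16n)$. In the $(+,\omega)$-window, the first row has $h_+\ge\|\mathbf x\|^2/(4n)\ge2\omega$. Therefore

$$|\rho_-/\rho_+|\le(1+\omega)\sqrt{1-2\omega}<1,$$

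and moving this row lowers the RSS. The probability that no usable pair falls in its window is at most $(1-cr\omega)^{c_4m/2}\le e^{-cpr}$.

**Mode s.** Fix $2\le k\le p$ and set $\omega:=c_5\sqrt{kp}/n$ for a small constant $c_5$. We reveal angles one at a time and build a set $V$ of rows to move from $+$ to $-$, stopping at $|V|=k$. Let $\mathbf z_V$ be the partition after these moves, and write

$$s:=|V|,\qquad\zeta:=\sqrt{sp}/n\le\kappa,\qquad\mathbf u_b:=\sum_{i\in V}e_{ib}\mathbf x_i,\qquad\mathbf w_b:=\mathbf G_b(\mathbf z_V)^{-1}\mathbf u_b.$$

By (E1) and (E2), both Gram matrices stay between $c_1n\mathbf I$ and $4n\mathbf I$. The normal equations show that a row with residuals $(e_+,e_-)$ at $\mathbf z$ has residuals

$$(e_++\mathbf x^\top\mathbf w_+,\ \ e_--\mathbf x^\top\mathbf w_-)\tag{12}$$

at $\mathbf z_V$. Every row added to $V$ will lie in a window, and we maintain

$$\|\mathbf u_+\|^2\ge c_3sp/4,\qquad\|\mathbf u_-\|^2\le C_5^2sp.\tag{13}$$

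*Choosing the next pair.* Let $\mathbf a,\mathbf a'$ be the projections of $\mathbf u_+,\mathbf w_+$ onto $\mathbf v^\perp$. Rows in a window have $|\mathbf v^\top\mathbf x|\le Cr$. Since $s\le p$, (13) gives $|\mathbf v^\top\mathbf u_+|\le Crs\le Cr\|\mathbf u_+\|$. Hence, for small $r_0$,

$$\mathbf a^\top\mathbf a'=\mathbf u_+^\top\mathbf w_+-(\mathbf v^\top\mathbf u_+)(\mathbf v^\top\mathbf w_+)\ge\frac{\|\mathbf u_+\|^2}{8n}.$$

In particular, $\|\mathbf a'\|\ge\|\mathbf u_+\|/(8n)$, and also $\|\mathbf a\|\ge\|\mathbf u_+\|/2$. Use the list

$$\mathbf I,\qquad\boldsymbol\gamma_\pm\boldsymbol\gamma_\pm^\top,\qquad\mathbf u_\pm\mathbf u_\pm^\top,\qquad\mathbf w_\pm\mathbf w_\pm^\top,\qquad\mathbf G_-^{-1}-\mathbf G_-(\mathbf z_V)^{-1}.$$

The last matrix has trace at most $\sum_{i\in V}\|\mathbf x_i\|^2/(c_1n)^2\le C\zeta^2$.

Choose a usable pair whose angle is still unrevealed. Such a pair exists in each of the first $m':=\lfloor c_4m/2\rfloor$ trials, and the choice depends on no unrevealed angle. Let $\varsigma$ be the sign of $\bar{\mathbf x}^\top\mathbf w_-$, with $\varsigma=+$ at zero. Reveal the angle, and add the first row to $V$ if the angle lies in the $(\varsigma,\omega)$-window. Given the past, this happens with probability at least $cr\omega$.

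*Effect of an accepted row.* Suitability, (11), and $|\alpha|\le Cr$ give

$$\mathbf x^\top\mathbf u_+\ge\cos\alpha\,\|\mathbf a\|-Cr\|\mathbf u_+\|\ge0,\qquad\mathbf x^\top\mathbf w_+\ge\cos\alpha\,\|\mathbf a'\|-Cr\|\mathbf w_+\|\ge c\zeta.$$

The first inequality shows that $\|\mathbf u_+\|^2$ increases by at least $e_+^2\|\mathbf x\|^2\ge c_3p/4$. By (11), $\|\mathbf u_-\|^2$ increases by at most $C\|\mathbf u_-\|+Cp\le C(C_5+1)p$. Thus (13) persists if $C_5$ is large.

It follows that $\|\mathbf w_-\|\le C\zeta$. The number $\cos\alpha\,\bar{\mathbf x}^\top\mathbf w_-$ has weakly the same sign as $e_-$, and has smaller absolute value when $\kappa$ is small. Therefore

$$|e_--\mathbf x^\top\mathbf w_-|\le|e_-|+Cr\zeta.$$

In passing from $\mathbf z$ to $\mathbf z_V$, the leverage $h_+$ of this row does not decrease. By (11), its leverage $h_-$ decreases by at most $C\zeta^2$. Now (12) gives

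$$\rho_+(\mathbf z_V)\ge\rho_++c\zeta,\qquad|\rho_-(\mathbf z_V)|\le(1+\omega)\rho_++Cr\zeta+C\zeta^2.$$

Here $\rho_+\in[0.9,2.2]$. By Fact A.2, for small $r_0$ and $\kappa$, moving this row changes the RSS by at most $C\omega-c\zeta$.

*Completion.* After $k\ge2$ acceptances, the total change is at most

$$\sum_{s=0}^{k-1}\Big(C\omega-\frac{c\sqrt{sp}}n\Big)\le\Big(Cc_5-\frac c3\Big)\frac{k^{3/2}\sqrt p}n<0$$

for small $c_5$. The probability of reaching $k$ acceptances is at least $\mathbb P(Y\ge k)$, where $Y\sim\mathrm{Bin}(m',cr\omega)$ has mean $\nu\asymp\sqrt{k\lambda}$.

Take $k:=\max\{2,\lfloor c_6\lambda\rfloor\}\le p$, with $c_6$ small. If $c_6\lambda\ge2$, then $\nu\ge2k$, and Chernoff's bound gives $\mathbb P(Y<k)\le e^{-\nu/8}\le e^{-c\lambda}$. Otherwise $k=2$ and $\nu$ is bounded, so $\mathbb P(Y\ge2)\ge c\nu^2\ge c\lambda$. In both cases, the probability of failure is at most $e^{-c\lambda}$. □

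### D.3 Lower bounds in Theorem 1.2

On $F_{\mathbf z}$, the partition $\mathbf z$ belongs to $\mathcal B$. By Proposition 4.1,

$$\mathbb E[(N-1)\mathbf I(\mathcal E)]\ge\sum_{\mathbf z\in\mathcal Z}\mathbb P(F_{\mathbf z},\ \widehat{\mathbf z}\ne\mathbf z)\ge(e^{c\lambda}-1)\,\mathbb P(\widehat{\mathbf z}\in\mathcal Z,\ \mathcal E)\ge\frac{e^{c\lambda}-1}2.$$

Hence $\mathbb E[N\mid\mathcal E]\ge(1+e^{c\lambda})/2\ge e^{c\lambda/2}$. Cauchy–Schwarz and (10) give

$$\mathbb P(N\ge2\mid\mathcal E)\ge\frac{\big(\mathbb E[(N-1)\mathbf I(\mathcal E)]\big)^2}{\mathbb E[(N-1)^2\mathbf I(\mathcal E)]}\ge c\lambda e^{-C\lambda}.\qquad\square$$

### D.4 Proof of Theorem 1.3

**Proof idea.** Mode s has so few fixed points that Lemma D.1 can be transferred to $\widehat{\mathbf z}$ by a union bound. This gives many near ties at $\widehat{\mathbf z}$. A small penalty then steers most of their labels, while each observation's own leverage keeps it stable under hard least squares.

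**Step 1. Near ties at $\widehat{\mathbf z}$.** Work in mode s, with quantities evaluated at $\widehat{\mathbf z}$ by default. For small constants $c_7$ and $\eta$, set

$$\omega:=\frac{\eta\mu}{nr},\qquad k:=\lfloor c_7\eta\mu\rfloor,\qquad\omega':=\frac{c_3p}{32n}.$$

The definition of $\mu$ gives $\omega\le\eta p/n$ and $\omega\sqrt k\le\eta^{3/2}$. We may assume $k\ge1$, since otherwise the claim follows by enlarging $C$. Also,

$$\lambda_{\rm s}/\mu=\max\{r,(p^3r^4/n^2)^{1/3}\},$$

which the hypotheses make as small as needed once $\eta$ is fixed.

Call observation $i$ *marked* at a partition if

$$0.9\le\rho_{i+}\le2.2,\qquad0\le d_i\le3\omega,\qquad\|\mathbf x_i\|^2\ge c_3p/2.$$

By Lemma D.1 and Chernoff's bound, given $F_{\mathbf z}$ with $\mathbf z\in\mathcal Z$, fewer than $k$ observations are marked at $\mathbf z$ with probability at most $e^{-c\eta\mu}$. Moreover,

$$\sum_{\mathbf z\in\mathcal Z}\mathbb P(F_{\mathbf z})\le\mathbb E[N_{\rm s}\mathbf I(\mathcal E)]\le e^{C\lambda_{\rm s}}.$$

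Combine these bounds with Proposition 3.1. With probability at least $1-Ce^{-c\mu}$, the event $\mathcal E$ holds, $L\le k$, and there is a set $I$ of $k$ observations marked at $\widehat{\mathbf z}$. On this event, since $k\le p$,

$$\Gamma_*\le2Ak\sqrt p/n\le2A\sqrt{\lambda_{\rm s}/(\eta\mu)}\;\omega\sqrt k\le\omega\sqrt k.$$

**Step 2. Steering the marked labels.** For $\boldsymbol\tau\in\{\pm1\}^I$, let $\mathbf z^{\boldsymbol\tau}$ minimize

$$\mathrm{RSS}(\mathbf z)+\omega'\,\#\{i\in I:z_i\ne\tau_i\}$$

over the Hamming ball of radius $\delta n$ about $\mathbf z^*$. Its RSS is at most $3n$, so it belongs to $\mathcal B$. By Lemma A.5, all its single-label changes remain in the ball. It is therefore stable in both modes at every $i\notin I$.

Put $V:=I\cup D(\mathbf z^{\boldsymbol\tau})$, so that $|V|\le2\delta n$. As in Lemma B.2, $\|\mathbf d_{V\setminus I}\|\le3\Gamma(V)$. Then (1) gives

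$$\Gamma(V)\le\max\{\|\mathbf d_I\|/6,\ \Gamma_*\}\le\omega\sqrt k.$$

For small $\eta$, Fact A.3 yields

$$\tfrac12\le|\rho_{ib}(\mathbf z^{\boldsymbol\tau})|\le3\quad(i\in I,\ b=\pm),\qquad\|\mathbf d_I(\mathbf z^{\boldsymbol\tau})\|\le6\omega\sqrt k.\tag{14}$$

**Step 3. Counting hard fixed points.** Evaluate all quantities at $\mathbf z^{\boldsymbol\tau}$. Let $i\in I$ and $b=z_i^{\boldsymbol\tau}$. Optimality gives $\rho_{ib}^2\le\rho_{i,-b}^2+\omega'$. Since $h_{ib}\ge c_3p/(8n)$, (14) gives $h_{ib}\rho_{ib}^2\ge\omega'$. Hence

$$e_{ib}^2=(1-h_{ib})\rho_{ib}^2\le\rho_{i,-b}^2\le e_{i,-b}^2.$$

Thus $\mathbf z^{\boldsymbol\tau}$ is a fixed point of hard least squares.

If $b\ne\tau_i$, optimality gives $\rho_{i,-b}^2-\rho_{ib}^2\ge\omega'$, so $|d_i|\ge\omega'/6$. By (14), the number of such $i\in I$ is at most $(36\omega/\omega')^2k$, which is at most $k/10$ for small $\eta$.

Every $\boldsymbol\tau$ is therefore within Hamming distance $k/10$ of the restriction to $I$ of some hard fixed point. By Hoeffding's inequality, a ball of that radius contains at most a fraction $e^{-0.32k}$ of $\{\pm1\}^I$. Consequently, $N_{\rm h}\ge e^{0.32k}\ge e^{c\mu}$. □
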